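# Recursive Conditioning by Interrupted Elimination

Claude

*Autonomous unpublished manuscript*

*A short proof of the any-space theorem*

## Abstract

We give a short, self-contained proof of Darwiche's any-space theorem for exact inference in Bayesian networks. Consider a network with $n$ variables, each having at most $d\ge2$ values, and a given elimination order of width $w$. On one decomposition tree, recursive conditioning makes fewer than $2n\,d^{(w+1)\log_2 n}$ calls and uses $O(n)$ space beyond the network itself. On another, it makes fewer than $2n\,d^{w+1}$ calls and uses $O(n\,d^{w+1})$ space. Both trees come from one procedure and one lemma. The first is obtained by interrupting the procedure halfway and recursing, and the second by letting it finish. No tree contraction, tree decomposition or separator theorem is needed. The formula for the average number of calls under partial caching follows by linearity of expectation, provided the cached entries are chosen independently at different nodes. We show that the formula can fail without such a proviso.

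## 1 Introduction

Recursive conditioning computes the probability of evidence by case analysis. It fixes variables until the network falls apart, solves the parts separately, and stores as many of their answers as memory permits. Its analysis is due to Darwiche [8]. We refer to Theorems 1, 3, 5 and 6 of that paper, taken together, as the *any-space theorem*. For a network with $n$ variables of bounded domain size, and a given elimination order of width $w$, it says that the algorithm is sound and has three guarantees:

- With no caching, a suitable decomposition gives $O(n)$ space and $O(n\exp(w\log n))$ time.
- With full caching, a suitable decomposition gives $O(n\exp(w))$ space and time.
- With a random fraction of each cache in use, the average time obeys an explicit recurrence. The random choices need an independence condition, which [8] leaves implicit.

Here time is the number of recursive calls, space excludes the input tables, and $\exp(x)$ stands for $2^{O(x)}$. We prove all of these statements, with explicit exponents and under arbitrary evidence.

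The first guarantee is the difficult one. The earlier proofs that we know convert the elimination order into a tree, establish the separation properties of that tree, and then derive a second, shallow tree from it. Our proof works with the order directly.

The intuition is as follows. Variable elimination gathers the probability tables into ever larger groups. Stop it just as two groups are about to form a majority. Then neither group holds more than half of the tables, and neither does the remainder. Moreover, the three parts communicate only through the variable being eliminated and its neighbors. Conditioning on at most $w+1$ variables therefore halves the problem. Stopping rules of this kind are known from work on graph separators [11]. Our contribution is a proof in which this rule, applied to the tables themselves, yields the required decomposition in one step.

The rest of the paper is arranged as follows. Section 2 describes the algorithm. Sections 3, 4 and 5 treat no caching, full caching and partial caching. Section 6 compares the argument with earlier ones, and Section 7 concludes. The proofs are in Appendix A and rely on no outside result.

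## 2 Conditioning as Nested Summation

Fix a Bayesian network with $n$ variables, each having at most $d\ge2$ values. Each variable has a conditional probability table (CPT), which *mentions* that variable and its parents. A set of CPTs mentions a variable if one of its members does.

We enter evidence $\mathbf e$ by shrinking the domain of each observed variable to its observed value. Then $\Pr(\mathbf e)$ is the sum, over all instantiations, of the product of the CPTs. We write $\mathbf X^\#$ for the number of instantiations of the variables $\mathbf X$ over these domains.

**Definition 1** A *dtree* is a full binary tree with one leaf for each CPT. A node $T$ is identified with the set of CPTs below it. Its children are $T^l$ and $T^r$.

**Definition 2** A variable mentioned by $T$ is *private* to $T$ if no CPT outside $T$ mentions it. Otherwise it belongs to $\mathsf{context}(T)$. For internal $T$, $\mathsf{cutset}(T)$ consists of the private variables mentioned by both children, and $\mathsf{cluster}(T)=\mathsf{cutset}(T)\cup\mathsf{context}(T)$. The union of the cutsets of the proper ancestors of $T$ is $\mathsf{acutset}(T)$.

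Two observations are in order.

- A variable mentioned by several CPTs lies in exactly one cutset, that of the lowest node containing all those CPTs. Other variables lie in none. So cutsets are pairwise disjoint, and a variable mentioned by $T$ is in $\mathsf{acutset}(T)$ exactly when it is in $\mathsf{context}(T)$. This shows that our definitions agree with those of [8].
- The set $\mathsf{cluster}(T)$ consists of the variables mentioned by at least two of $T^l$, $T^r$ and the complement of $T$. In particular, it contains the context of each child.

Figure 1 gives the algorithm. Each internal node $T$ has a set $K_T$ of instantiations of its context, for which answers are kept. Caches start empty, and lines 2, 3 and 6 are skipped when $K_T=\emptyset$. A call that reaches line 4 is an *expansion*.

```
RC(T)
 1. if T is a leaf, return its CPT, summed over its private
       variables and evaluated at the recorded values
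 2. y ← the recorded values of context(T)
 3. if cache_T[y] is filled, return cache_T[y]
 4. p ← 0
 5. for each instantiation c of cutset(T):
       record c;  p ← p + RC(T^l) · RC(T^r)
 6. if y ∈ K_T, cache_T[y] ← p
 7. return p
```

Figure 1: Recursive conditioning.

Only a CPT's own variable can be private to its leaf, so line 1 returns either 1 or a single table entry.

**Theorem 1 (Soundness)** *For every dtree and every choice of the sets $K_T$, calling* RC *on the root returns $\Pr(\mathbf e)$.*

As in [8], we measure time by the number of calls. We measure space in words beyond the CPTs, where a word holds a number or a pointer.

## 3 Linear Space by Interrupting an Elimination

In the *moral graph*, two variables are adjacent if some CPT mentions both. To *eliminate* a variable is to make its neighbors pairwise adjacent and then delete it. We are given an order $\pi$ of *width* $w$: when the variables are eliminated in this order, each has at most $w$ neighbors at its turn.

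The procedure MERGE in Figure 2 imitates elimination on a nonempty set $S$ of CPTs. It only records which tables have been combined.

```
MERGE(S)
 1. put each CPT of S in a group of its own
 2. for each variable X, in the order π:
       while two groups mention X, unite them
 3. while two groups remain, unite them

SPLIT(S)
 1. if |S| = 1, return a leaf
 2. run MERGE(S) until it first unites groups L, R
       with |L| + |R| > |S|/2
 3. Q ← S − (L ∪ R)
 4. return the tree ((SPLIT(L), SPLIT(R)), SPLIT(Q)),
       or just (SPLIT(L), SPLIT(R)) if Q is empty
```

Figure 2: Elimination on groups of CPTs, and its interruption.

We need only one fact about elimination orders.

**Lemma 1** *Whenever* MERGE$(S)$ *unites groups $L$ and $R$, at most $w+1$ variables are mentioned by two or more of the sets $L$, $R$ and $S-(L\cup R)$.*

The procedure SPLIT stops MERGE at the first majority and recurses on the three parts. For example, take the chain $X_1\to\cdots\to X_8$ in its natural order, with CPTs $\phi_1,\ldots,\phi_8$. The first interruption gives $L=\{\phi_1,\ldots,\phi_4\}$, $R=\{\phi_5\}$ and $Q=\{\phi_6,\phi_7,\phi_8\}$. These parts share only $X_4$ and $X_5$.

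**Theorem 2 (Linear space)** *Let $\pi$ have width $w$, and apply* SPLIT *to the set of all CPTs. In the resulting dtree,*

$$|\mathsf{acutset}(T)|\le (w+1)\log_2 n\quad\text{for every node }T.$$

*Without caching,* RC *makes fewer than $2n\,d^{(w+1)\log_2 n}$ calls on this dtree and uses $O(n)$ space.*

For bounded $d$ and $w\ge1$, this is the bound $O(n\exp(w\log n))$. If $w=0$, all cutsets are empty and there are just $2n-1$ calls. The constant in the space bound does not depend on $w$.

## 4 Full Caching by Completing the Elimination

Now let MERGE run to its end on the set of all CPTs. Make each union the parent of the two groups that formed it. The result is a dtree, and Lemma 1 is precisely a bound on its clusters.

**Theorem 3 (Full caching)** *Let $\pi$ have width $w$. In the dtree of unions made by* MERGE*, every internal node has a cluster of size at most $w+1$. With full caching,* RC *makes fewer than $2n\,d^{w+1}$ calls on this dtree and uses $O(n\,d^{w+1})$ space.*

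Both dtrees are cheap to build. Keep with each group the sorted list of its uneliminated variables, and file the group under the first of them, as in bucket elimination [9]. By the proof of Lemma 1, a list has at most $w+1$ entries. A union then costs $O(w+1)$ and the removal of an entry costs $O(1)$. So MERGE$(S)$ takes $O((w+1)|S|)$ time once the variable occurrences have been sorted by $\pi$, and this sorting is inherited by subsets.

The sets at any one depth of SPLIT are disjoint. Hence the dtree of Theorem 3 takes $O((w+1)n)$ time to build, and that of Theorem 2 takes $O((w+1)n\log n)$. Both constructions use space linear in the number of nodes and edges of the network.

## 5 Partial Caching

Between the two extremes, each internal node $T$ caches a fraction $\mathsf{cf}(T)$ of its possible entries, chosen at random before the run.

**Theorem 4 (Any space)** *Fix any dtree. Suppose that, for every internal node $T$, each instantiation of $\mathsf{context}(T)$ belongs to $K_T$ with probability $\mathsf{cf}(T)$, conditionally on the sets chosen at the proper ancestors of $T$. Let $\mathsf{ave}(T)$ be the expected number of calls to $T$. Then $\mathsf{ave}(\mathrm{root})=1$, and for each child $T'$ of an internal node $T$,*

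$$\mathsf{ave}(T')=\mathsf{cutset}(T)^\#\Big[\mathsf{cf}(T)\,\mathsf{context}(T)^\#+\big(1-\mathsf{cf}(T)\big)\,\mathsf{ave}(T)\Big].$$

Given the numbers of instantiations, one pass down the dtree evaluates the recurrence. When every $\mathsf{cf}(T)$ is 0 or 1, nothing is random and the count is exact.

Memory can be assigned one cell at a time. To give node $T$ exactly $m$ cells, number the instantiations of its context from $0$ to $N-1$, where $N\ge m$. Draw a uniform offset $r$ modulo $N$, independently of the other nodes. Cache instantiation $i$ in cell $(i+r)\bmod N$ whenever that number is less than $m$. This meets the hypothesis with $\mathsf{cf}(T)=m/N$, and no keys need to be stored.

Theorem 6 of [8] asks only that the instantiations at each node be equally likely to be cached. Its proof tacitly treats the choices at different nodes as independent, and some such condition is necessary. Take the binary network $A\to Y\to Z\to W\to D$ with the extra edge $Y\to D$ and no evidence. Use the dtree

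$$(\phi_A,(\phi_Y,U)),\qquad U=(\phi_Z,V),\qquad V=(\phi_W,\phi_D).$$

The contexts of $U$ and $V$ are $\{Y\}$ and $\{Y,Z\}$, and $U$ is called twice for each value of $Y$. Let one fair coin choose a value of $Y$, and let both nodes cache exactly the entries with that value. Each entry is then cached with probability $1/2$. Node $V$ is called six times and expanded every time, so each of its leaves receives 12 calls. The recurrence would give $2[\frac12\cdot4+\frac12\cdot6]=10$.

## 6 Relation to Earlier Proofs

### 6.1 Tree Contraction

The algorithm, dtrees and the any-space theorem are from [8], with a precursor in Cooper's recursive decomposition [6]. Our soundness proof is essentially the factor-based one of [7]. Describing contexts as the variables shared with the outside is the branch-decomposition view taken in [1].

When run to its end, MERGE is the algorithm EL2DT of [8], and Lemma 1 rests on the same clique invariant as the analysis of that algorithm. The difference is that Lemma 1 applies to every subset of the CPTs, so it can also be used for balancing. In [8], balancing is a separate stage. It imports the tree contraction of Miller and Reif [12] and follows the widths through it with two further invariants and three cases. SPLIT replaces that stage. Our linear-space dtree is therefore different from the one in [8].

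The recurrence is derived in [8] by counting, for each instantiation of a context, the compatible instantiations of the parent's context. Counting expansions removes the need to compare the two contexts in this way.

### 6.2 Centroids and Graph Separators

The simplest earlier route to the exponent $w\log n$ that we know is that of Bodlaender, Gilbert, Hafsteinsson and Kloks [4]. The same bound appears for search algorithms in [2, 10]. Starting from an elimination order, this route has four steps:

1. Construct a tree decomposition and verify its running intersection property.
2. Show that its bags separate the graph.
3. Find a centroid bag and recurse, obtaining a shallow tree of variables.
4. For recursive conditioning, convert that tree of variables into a dtree.

Here Lemma 1 takes the place of the first two steps. The search for a centroid becomes a stopping condition, and the fourth step disappears because the objects being divided are already CPTs.

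The underlying halving idea is the same, and we claim neither that idea nor the exponent as new. Indeed, the union at which SPLIT stops is a centroid of the tree that MERGE would have built. The closest precedent for the stopping rule is the work of Gilbert, Rose and Edenbrandt [11]. As we recall it, they find a clique separator in a chordal graph by scanning a perfect elimination order until a component becomes too heavy.

### 6.3 Keeping Contexts Small

Theorem 9 of [8] also bounds the contexts of its balanced dtree. The any-space theorem does not use that bound, and we do not claim it for SPLIT. For completeness, we note that it too can be had without tree contraction, by the classical device of subtrees with one hole [3, 5].

**Proposition 1** *Given a dtree on $n\ge2$ CPTs whose contexts have size at most $c$, one can build in $O(n\log n)$ time a dtree of height at most $4\log_2 n$, with cutsets of size at most $c$ and contexts of size at most $2c$.*

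## 7 Conclusion

Both extremes of recursive conditioning follow from one fact: each union made during an elimination of width $w$ divides the tables into three parts that share at most $w+1$ variables. Using every union gives the dtree for full caching. Using the first union that forms a majority, and recursing, gives the dtree for linear space. For independently chosen caches, the average cost in between follows from a count of expansions.

## A Proofs

### Proof of Lemma 1

Eliminate the variables from the moral graph of the whole network alongside MERGE$(S)$, each at the end of its turn in line 2. We claim that two conditions hold between turns:

1. No eliminated variable is mentioned by two groups.
2. The uneliminated variables mentioned by any one group are pairwise adjacent.

Both hold initially, by the definition of the moral graph.

Consider the turn of $X$. Let $\mathbf B$ consist of $X$ and its current neighbors, so that $|\mathbf B|\le w+1$. By condition 2, a group mentioning $X$ has all its uneliminated variables in $\mathbf B$. The same is then true of any union of such groups.

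Suppose $L$ and $R$ are united during this turn. A variable counted in the lemma is mentioned by two groups, so it is uneliminated by condition 1, which unions preserve. It is also mentioned by $L$ or $R$. Hence it lies in $\mathbf B$, which gives the bound.

At the end of the turn, at most one group mentions $X$, so eliminating $X$ preserves condition 1. It also makes $\mathbf B-\{X\}$ a clique, which restores condition 2 for that group. The other groups are unchanged.

After the last turn, condition 1 says that no two groups share a variable. So the count is zero for the unions in line 3. □

### Proof of Theorem 1

Let $P_T$ be the product of the CPTs in $T$, summed over the variables private to $T$. It is a function of $\mathsf{context}(T)$, and at the root it equals $\Pr(\mathbf e)$.

The private variables of an internal node $T$ fall into three disjoint classes: those private to $T^l$, those private to $T^r$, and $\mathsf{cutset}(T)$. By distributivity,

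$$P_T=\sum_{\mathsf{cutset}(T)}P_{T^l}\,P_{T^r}.$$

When $T$ is called, $\mathsf{acutset}(T)\supseteq\mathsf{context}(T)$ has been recorded. These values are not overwritten during the call, since cutsets are disjoint. By induction from the leaves, every expansion of $T$ therefore returns $P_T(\mathbf y)$. A cache hit repeats the result of an expansion with the same $\mathbf y$. □

### Proof of Theorem 2

Consider a call SPLIT$(S)$ with $|S|\ge2$. The interruption occurs, because the last union of MERGE$(S)$ is $S$ itself. Each of $L$ and $R$ is a singleton or an earlier union, so each has size at most $|S|/2$. Also $|Q|<|S|/2$. A path from the root to a leaf therefore passes through at most $\log_2 n$ such calls.

The call creates the node $L\cup R$ and, if $Q\ne\emptyset$, the node $S$. A variable in the cutset of either node is mentioned by two of $L$, $R$ and $Q$. By Lemma 1, the call contributes at most $w+1$ cutset variables in all. Hence $|\mathsf{acutset}(T)|\le(w+1)\log_2 n$ for every $T$.

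Without caching, each call to an internal node $T$ makes $\mathsf{cutset}(T)^\#$ calls to each child. Since cutsets are disjoint, each of the $2n-1$ nodes $T$ receives exactly $\mathsf{acutset}(T)^\#\le d^{(w+1)\log_2 n}$ calls.

The algorithm stores the tree, the disjoint cutsets, one recorded value per variable, and a constant number of words per level of recursion. The recorded values serve as the loop counters. The total is $O(n)$. □

### Proof of Theorem 3

For a node $T=L\cup R$, the variables counted in Lemma 1 are exactly those of $\mathsf{cluster}(T)$. So $|\mathsf{cluster}(T)|\le w+1$.

With full caching, $T$ is expanded at most once for each instantiation of its context. Each child of $T$ therefore receives at most

$$\mathsf{context}(T)^\#\,\mathsf{cutset}(T)^\#=\mathsf{cluster}(T)^\#\le d^{w+1}$$

calls. There are $2n-1$ nodes, which gives the time bound. In addition to the $O(n)$ words counted above, each internal node stores at most $d^{w+1}$ cache entries and at most $w+1\le d^{w+1}$ context variables. □

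### Proof of Theorem 4

For an instantiation $\mathbf y$ of $\mathsf{context}(T)$, let $N_{\mathbf y}$ be the number of calls to $T$ made under $\mathbf y$. These numbers are determined by the sets chosen at the proper ancestors of $T$.

Every $N_{\mathbf y}$ is at least 1. This is clear at the root. If it holds at $T$, then the first call under each $\mathbf y$ is expanded. So each child is called under every instantiation of $\mathsf{cluster}(T)$, which contains that child's context.

Thus $T$ is expanded under $\mathbf y$ exactly once if $\mathbf y\in K_T$, and $N_{\mathbf y}$ times otherwise. Conditionally on the ancestors' sets, the expected number of expansions of $T$ is

$$\sum_{\mathbf y}\Big[\mathsf{cf}(T)+\big(1-\mathsf{cf}(T)\big)N_{\mathbf y}\Big].$$

The sum has $\mathsf{context}(T)^\#$ terms, and $\sum_{\mathbf y}N_{\mathbf y}$ has expectation $\mathsf{ave}(T)$. Each expansion makes $\mathsf{cutset}(T)^\#$ calls to $T'$. Taking expectations gives the recurrence. □

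### Proof of Proposition 1

This proof is not used by Theorems 1–4. A *piece* is a set $S=A-B$, where $A$ is a node of the given dtree and the *hole* $B$ is empty or a proper descendant of $A$. A variable mentioned both inside and outside $S$ lies in $\mathsf{context}(A)$ or $\mathsf{context}(B)$. There are at most $2c$ such variables.

Start with the root and an empty hole. Given a piece with $|S|\ge2$, let $C$ be a lowest node such that $B\subseteq C\subseteq A$ and $|C-B|>|S|/2$. Then $C$ is internal, and $B$ lies within one of its children. Divide $S$ into $A-C$ and $C-B$, and divide the latter into $C^l-B$ and $C^r-B$, skipping any division with an empty side. Recurse on the nonempty parts.

All the new nodes are pieces, so their contexts have size at most $2c$. The cutsets of the two divisions lie within $\mathsf{context}(C)$ and $\mathsf{context}(C^l)$ of the given dtree, so they have size at most $c$.

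By the choice of $C$, each of the three parts has size at most $|S|/2$, with one possible exception. If $B\ne\emptyset$, the child of $C$ disjoint from $B$ may be larger. That child is taken as a piece with an empty hole, so it is halved in the next round. Sizes thus halve every two rounds, and each round adds at most two levels. The height is at most $4\log_2 n$.

Finally, precompute the interval of leaves below each node, so that sizes and containments take constant time. We find $C$ by descending from $A$, and each step leaves behind at least one CPT of $S$. A round therefore costs $O(|S|)$ on each of a family of disjoint pieces, for a total of $O(n\log n)$. □
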